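# Average and worst-case performance of the best dictionary in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $d$ be uniformly distributed in a symmetric convex body of $\mathbb R^N$, and measure errors in an arbitrary norm. We ask how well $K$ atoms from the best dictionary of size $M$ can approximate $d$.**

**If the entropy numbers of the body are at most $n^{-\alpha}$ and $K_0\le K\le M\le e^K$, with $K_0$ universal, then independent Gaussian atoms with the covariance of $d$ give error at most**
$$C_\alpha\big(K\log(eM/K)\big)^{-\alpha}$$
**with probability at least $0.9$. The constant does not depend on the dimension, the body or the norm. In the worst case, every dictionary of polynomial size can miss this bound by a power of $K$.**

**Now take a unit ball in its own norm, a fixed relative error, and $M=N^\beta$ with $\beta>1$. Typical vectors need on the order of $N/\log N$ atoms in every normed space. The worst vector of the worst space needs $(1+o(1))N/(2\beta-1)$.**

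**We also locate the average-case threshold for every pair of norms when $\log(M/K)=O(K)$. The estimate is non-asymptotic. It loses constant factors in $K$ and $M$, and a factor in the tolerance that is at most polylogarithmic in $2+N/(K\log(eM/K))$.**

***Index Terms*—sparsest approximation, average performance, highly nonlinear approximation, entropy numbers, convex bodies.**

## I. Average performance at a fixed tolerance

Let $\|.\|$ and $f_d$ be norms on $\mathbb R^N$, and let $B$ be the unit ball of $\|.\|$. The data $d$ are uniform in $B_{f_d}(\theta)=\{f_d\le\theta\}$. For a dictionary $A=\{a_1,\dots,a_M\}$, put
$$\operatorname{val}_\tau(d)=\min\{\ell_0(u):\|Au-d\|\le\tau\},\qquad \Sigma_K^\tau=\{d:\operatorname{val}_\tau(d)\le K\}.$$
Here $\ell_0$ counts non-zero entries and $\min\emptyset=\infty$.

In their Average Performance in Approximation (APA) methodology, Malgouyres and Nikolova [14] prove that $\mathbb P(\operatorname{val}_\tau(d)\le K)\sim C_K(\tau/\theta)^{N-K}$ for a fixed spanning dictionary as $\tau/\theta\to0$. They identify the geometry of Banach spaces as the obstacle to non-asymptotic bounds. They also discuss what redundancy brings on average and in the worst case, and ask what is lost by using heuristics when the norm is not Euclidean. We study these questions for the best dictionary of a given size.

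For $K\le M$, the set $\Sigma_K^\tau$ is a union of $\binom MK$ cylinders, so
$$\mathbb P(\operatorname{val}_\tau(d)\le K)\le\binom MK\sup_{\dim F\le K}\mathbb P(d\in F+\tau B).\tag{1}$$
The issue is whether, for general norms, a dictionary can make the left side large once the right side allows it.

A *Gaussian dictionary* consists of independent centered Gaussian atoms with the covariance of $d$, independent of $d$. Its law does not involve $\|.\|$, $\tau$ or $K$. Probabilities for such a dictionary are taken over both $A$ and $d$. By Fubini's theorem, each lower bound on them also holds for some fixed dictionary.

The letters $c,C$ denote positive universal constants that may change from line to line. A Greek subscript indicates dependence on that parameter.

## II. Main results

Choose coordinates in which $d$ has identity covariance. Let $|.|$ be the Euclidean norm, $B_2$ its unit ball, and $G$ a standard Gaussian vector. Define
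$$D(t)=\mathbb E\min_{y\in tB}|G-y|^2,\qquad \omega(x)=\min\{t\ge0:D(t)\le x\},$$
$$R_K(\tau)=\int_\tau^\infty(D(t)-K)_+\frac{dt}t=\int_K^\infty\log_+\frac{\omega(x)}\tau\,dx.\tag{2}$$
The function $D$ decreases from $N$ to $0$, and $\omega(x)=0$ for $x\ge N$. For $K<N$ we have $R_K(\tau)\sim(N-K)\log(1/\tau)$ as $\tau\to0$, which matches the exponent in [14].

Let $b$ be a universal constant, fixed in Section III-F. Let $L_n$ be the least integer $L\ge2$ such that
$$\omega(2^jk)\le j^{-b}\omega(k)\quad\text{for all integers }j\ge L,\ k\ge n.$$
This sequence is non-increasing, and for all norms
$$L_n\le\max\{2,\lceil\log_2(N/n)\rceil\}.$$
It is bounded independently of $N$ if $\omega(2^jk)=O(2^{-\alpha j}\omega(k))$ uniformly, for some $\alpha>0$.

**Theorem 1:** *There is a universal integer $C_0$ with the following property. Take any two norms, any $\tau>0$ and integers $1\le K\le n$, and put $\kappa_n=C_0L_n^6$.*

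*(a) If $\mathbb P(d\in F+\tau B)\ge e^{-n}$ for some subspace $F$ with $\dim F\le K$, then $R_{C_0K}(\kappa_n\tau)\le C_0n$.*

*(b) If $R_K(\tau)\le n$ and $n\le K^2$, a Gaussian dictionary with $M\ge C_0Ke^{n/K}$ atoms satisfies*
$$\mathbb P\big(\operatorname{val}_{\kappa_n\tau}(d)\le C_0K\big)\ge0.9.$$

Applying (b) to the pair $(C_0K,C_0n)$, and using (1), shows that the union bound predicts the threshold.

**Corollary 1:** *Let $1\le K\le n\le K^2$. If the hypothesis of Theorem 1(a) holds, a Gaussian dictionary with $M\ge C_0^2Ke^{n/K}$ atoms satisfies*
$$\mathbb P\big(\operatorname{val}_{\kappa_n^2\tau}(d)\le C_0^2K\big)\ge0.9.$$
*If it fails, every dictionary with $K\le M\le e^{-2}Ke^{n/K}$ satisfies $\mathbb P(\operatorname{val}_\tau(d)\le K)\le e^{-K}$.*

The next theorem has no factor $\kappa_n$. The entropy number $\varepsilon_n$ is the least radius for which at most $e^n$ balls of $\|.\|$ cover $B_{f_d}(\theta)$.

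**Theorem 2 (average case):**

*(a) Let $f_d=\|.\|$ be any norm, let $0<\delta<1$, and let $N\le M\le e^{\sqrt N}$. A Gaussian dictionary with $M$ atoms satisfies*
$$\mathbb P\Big(\operatorname{val}_{\delta\theta}(d)\le\frac{C_\delta N}{\log(eM/N)}\Big)\ge0.9.$$
*With $c_\delta$ in place of $C_\delta$, this probability is at most $e^{-c_\delta N}$ for every dictionary with $M$ atoms.*

*(b) Take any two norms such that $\varepsilon_n\le n^{-\alpha}$ for all $n\ge1$, where $\alpha>0$. Let $K_0\le K\le M\le e^K$, with $K_0$ universal. A Gaussian dictionary with $M$ atoms satisfies*
$$\mathbb P(\operatorname{val}_\tau(d)\le K)\ge0.9\quad\text{for }\tau=C_\alpha\big(K\log(eM/K)\big)^{-\alpha}.$$

Neither upper bound survives when all data must be approximated.

**Theorem 3 (worst case):** *Fix $\beta>1$, let $M=\lfloor N^\beta\rfloor$, and let $N\to\infty$.*

*(a) Fix $0<\delta<1$. The least $K$ such that every norm on $\mathbb R^N$ admits a dictionary of $M$ atoms with $B\subset\Sigma_K^\delta$ is*
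$$(1+o(1))\frac N{2\beta-1}.$$

*(b) Fix $\alpha>0$, let $\|.\|$ be Euclidean, and let $K=\lfloor N/\log^2N\rfloor$. For large $N$ there is a symmetric convex body with $\varepsilon_n\le n^{-\alpha}$ for all $n\ge1$, on which every dictionary of $M$ atoms has worst-case $K$-term error at least*
$$c_\alpha K^{-(\alpha-1/2)_+}(\log K)^{-2\alpha}.$$

The lower bounds assume nothing about the coherence of the atoms or the size of the coefficients.

Theorems 1 and 2 are proved in four steps.

(i) Compare log-concave and Gaussian vectors, allowing a small Euclidean error.

(ii) Reduce to a subspace whose dimension is governed by $n$ instead of $N$.

(iii) Show that conditioning on a cylinder changes few covariance eigenvalues by more than a constant factor, and deduce a bound on $\omega$.

(iv) Remove the Euclidean error by selecting atoms.

*Remark 1:* The factor $\kappa_n$ in Theorem 1(a) cannot be replaced by a constant. Take $d$ uniform in $[-\sqrt3,\sqrt3]^N$, the $\ell_\infty$ norm, $\tau=\sqrt3$ and $K=n=1$. The hypothesis holds, while $\omega(x)$ has order $\sqrt{\log N}$ for fixed $x$.

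## III. Proofs in the average case

### A. Notation and quoted results

For $s>0$ define the norm
$$\|x\|_s=\min_y\big(\|y\|+s|x-y|\big).$$
Its dual unit ball is $B^\circ\cap sB_2$. We write $P_U$ for the orthogonal projector onto $U$, and put
$$\Omega_L(n)=\sum_{j\ge L}(j+1)^5\omega(2^jn).$$

Call a random vector $Y$ *admissible* if it is centered and log-concave, has covariance at most $I$, and is bounded or Gaussian. Let $G_Y$ be the centered Gaussian vector with the same covariance. Recall that the expectation of a seminorm of a centered Gaussian vector is monotone in the covariance. Also, a $1$-Lipschitz function of $G$ has variance at most $1$.

We use the following results.

**(F1) Slicing** [10]. Every log-concave density $g$ on $\mathbb R^m$ satisfies
$$C^{-m}\le(\sup g)(\det\operatorname{Cov}g)^{1/2}\le C^m.$$
The lower bound is classical.

**(F2) Stochastic localization.** A bounded, centered, log-concave vector in $\mathbb R^m$ with identity covariance has the law of $\int_0^\infty\Gamma_t\,dW_t$. Here $W$ is a Brownian motion and $\Gamma_t$ is continuous, adapted and symmetric, with $\Gamma_0=I$ and $0\le\Gamma_t\le I/t$ [1, Section 2].

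Let $\lambda_i$ be the eigenvalues of $\Gamma_t$, and put $\nu_t=\#\{i:\lambda_i\ge3\}$. By [11, Section 5],
$$\mathbb E\nu_t\le Cm\exp(-t^{-1/8}).\tag{3}$$
For smooth $\varphi$, the drift of $\operatorname{tr}\varphi(\Gamma_t)$ is
$$\frac12\sum_{i,j,k}\xi_{ijk}^2\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}-\sum_i\lambda_i^2\varphi'(\lambda_i),\tag{4}$$
where the tensor $\xi$ is symmetric and, for every $i$ and $u>0$,
$$\sum_{j,k:\ \lambda_j,\lambda_k\le u}\xi_{ijk}^2\le4t^{-1/2}u^{3/2}\lambda_i.\tag{5}$$
These are (2.15) and (2.22) in [8].

**(F3) Martingale comparison** [1, Propositions 3.1 and 3.2]. Let $q$ be a seminorm, and let $H_t$ be bounded, adapted and symmetric. If $\int_0^TH_t^2dt\le\sigma^2I$, then $\mathbb Eq(\int_0^TH\,dW)\le\sigma\mathbb Eq(G)$. If $H$ is continuous and $H_t^2\ge\sigma^2I$, then $\mathbb Eq(\int_0^TH\,dW)\ge\sigma\sqrt T\,\mathbb Eq(G)$.

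**(F4) Gordon's inequality** [7]. For a non-empty closed subset $S$ of the unit sphere and a standard Gaussian $p\times N$ matrix $\mathbf G$,
$$\mathbb E\min_{v\in S}|\mathbf Gv|\ge\sqrt{p-1}-\mathbb E\max_{v\in S}\langle v,G\rangle.$$

### B. Comparison up to a Euclidean error

**Lemma 1:** *Let $Y$ be admissible and supported in a subspace of dimension at most $m$. For every seminorm $q\le s|.|$ and every $h\ge1$,*
$$\mathbb Eq(Y)\le Ch^4\,\mathbb Eq(G_Y)+Cs\sqrt m\,e^{-h}.$$
*The same inequality holds with $Y$ and $G_Y$ exchanged.*

*Proof:* The Gaussian case is trivial. Otherwise $Y$ is the image under a linear contraction of a vector with identity covariance, so we may work in the setting of (F2).

Put $\Theta=5h$, $T=\Theta^{-8}$, $\varphi(x)=e^{-\Theta x}$ and $\Phi(t)=\mathbb E\operatorname{tr}\varphi(\Gamma_t)$. Since $\varphi''$ is convex, the divided difference in (4) is at most $\Theta^2(\varphi(\lambda_i)+\varphi(\lambda_j))/2$.

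Let $t\le T$. By (5) with $u=3$, the terms of (4) whose eigenvalues are all below $3$ contribute at most $C\Theta^2t^{-1/2}\operatorname{tr}\varphi(\Gamma_t)$. For the other terms use $\varphi\le1$, the symmetry of $\xi$, and (5) with $u=1/t$. They contribute at most $C\Theta^2t^{-3}\nu_t$. Hence (3) gives
$$\Phi'(t)\le C\Theta^2\big(t^{-1/2}\Phi(t)+me^{-3\Theta/4}\big).$$
Since $\Phi(0)=me^{-\Theta}$ and $\Theta^2\sqrt T\le1$, Gronwall's lemma yields $\Phi(t)\le Cme^{-3\Theta/4}$. Therefore
$$\mathbb E\#\{i:\lambda_i<1/3\}\le e^{\Theta/3}\Phi(t)\le Cme^{-2h}.$$

Obtain $H_t$ from $\Gamma_t$ by moving each eigenvalue to the nearest point of $[1/3,3]$. Then
$$\operatorname{tr}(\Gamma_t-H_t)^2\le t^{-2}\nu_t+\#\{i:\lambda_i<1/3\}.$$
By the Itô isometry, $Z=\int_0^T(\Gamma_t-H_t)dW_t$ satisfies $\mathbb E|Z|\le C\sqrt{Tm}\,e^{-h}$.

The vector $Y-Z$ is the $L^2$ limit of a martingale with quadratic variation at most $(9T+1/T)I$. As $T^{-1/2}=(5h)^4$, (F3) gives the first inequality. For the second, Jensen's inequality and (F3) give
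$$\mathbb Eq(Y)\ge\mathbb Eq\Big(\int_0^T\Gamma\,dW\Big)\ge\frac{\sqrt T}3\mathbb Eq(G)-s\mathbb E|Z|.$$
Divide by $\sqrt T$. ∎

### C. Reduction of the dimension

**Lemma 2:** *For each integer $n\ge1$ there is a subspace $V_n$ of dimension at most $4n$, equal to $\mathbb R^N$ when $n\ge N$, such that for all $s>0$ and all integers $h\ge1$,*
$$\mathbb E\|P_{V_n^\perp}G\|_s\le8h\big(\omega(n)+s\sqrt n\,4^{-h}\big).$$

*Proof:* Assume $n<N$. Let $y(G)$ be the Euclidean projection of $G$ onto $\omega(n)B$, and put $z=G-y$. Then $\mathbb E|z|^2\le n$.

Write the Hermite expansions $y=\sum y_k$ and $z=\sum z_k$. We have $z_1=HG$, where $H=\mathbb E\nabla z$. This matrix is symmetric because $z$ is the gradient of half a squared distance. Moreover $\operatorname{tr}H^2\le n$, $y_1=(I-H)G$, and $y_k=-z_k$ for $k\ge2$.

For $|\rho|\le1$, Mehler's formula expresses $\sum\rho^ky_k$ as an average of values of $y$, so it lies in $\omega(n)B$. Thus the polynomial $\pi(\rho)=\sum_{k\le h}\rho^ky_k$ satisfies
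$$\mathbb E\|\pi(\rho)\|_s\le\omega(n)+s\sqrt n\,4^{-h}\qquad(|\rho|\le1/4).$$
Bernstein's inequality holds for polynomials with values in a normed space, by duality. It bounds $\mathbb E\|\pi'(0)\|_s=\mathbb E\|(I-H)G\|_s$ by $4h$ times the right side.

Let $V_n$ be spanned by the eigenvectors of $H$ with eigenvalue above $1/2$. Then $\dim V_n\le4n$ and $P_{V_n^\perp}\le4(I-H)^2$. Monotonicity in the covariance finishes the proof. ∎

**Lemma 3:** *For integers $n\ge1$ and $L\ge0$ there is a subspace $U$ of dimension at most $2^{L+3}n$ such that, for every admissible $Y$ and every $s>0$,*
$$\mathbb E\|P_{U^\perp}Y\|_s\le C\big(\Omega_L(n)+s\sqrt n\,2^{-L/2}\big).$$

*Proof:* Put $U_j=V_n+V_{2n}+\dots+V_{2^jn}$ and $E_j=U_{j+1}\cap U_j^\perp$. Then $\dim E_j\le2^{j+3}n$, and the covariance of $P_{E_j}Y$ is at most the projector onto $V_{2^jn}^\perp$. Lemmas 1 and 2 with $h=j+1$ give
$$\mathbb E\|P_{E_j}Y\|_s\le C(j+1)^5\omega(2^jn)+Cs\sqrt n\,2^{-j/2}.$$
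Take $U=U_L$ and sum over $j\ge L$. ∎

### D. What one cylinder implies

**Proposition 1:** *There is a universal integer $C_1$ with the following property. Under the hypothesis of Theorem 1(a), there are numbers $\Delta_1,\dots,\Delta_n\ge1$ with $\Delta_n\le C$ and $\sum_k\log\Delta_k\le Cn$ such that, for all integers $K\le k\le n$ and $L\ge1$,*
$$\omega(C_1k)\le C\Delta_k^3L^4\big(\tau+\Omega_L(C_1n)\big).\tag{6}$$

*Proof:* Let $Y$ be $d$ conditioned on $F+\tau B$. It is symmetric, bounded and log-concave.

*The covariance of $Y$.* Let $f$ and $g$ be the densities of the projections of $d$ and $Y$ onto a subspace of dimension $m$. Then $g\le e^nf$ and $f(0)=\sup f$. Log-concavity gives $\sqrt{f(x)f(0)}\le f(x/2)$, so
$$1=\int g\le(e^n\sup g)^{1/2}\int\sqrt f\le2^m\Big(\frac{e^n\sup g}{f(0)}\Big)^{1/2}.$$
Thus $4^{-m}e^{-n}\le(\sup g)/f(0)\le e^n$. Applying (F1) to both densities gives
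$$\tfrac12|\log\det\operatorname{Cov}g|\le n+Cm.\tag{7}$$

List the numbers $\frac12|\log\lambda|$, over the eigenvalues $\lambda$ of $\operatorname{Cov}Y$, as $\chi_1\ge\chi_2\ge\cdots$, followed by zeros. Among the first $n$, apply (7) separately to the eigenvalues above $1$ and to those below $1$. This gives $\sum_{k\le n}\chi_k\le Cn$. Hence $\Delta_k=e^{\chi_k}n/k$ has the stated properties.

*Transfer to the Gaussian vector.* Fix $k$ and put $\Lambda=e^{\chi_k}$. Let $Q$ be the spectral projector of $\operatorname{Cov}Y$ for the interval $[\Lambda^{-2},\Lambda^2]$. The subspace $F'=F+\ker Q$ has dimension at most $2k$. Define
$$t=\Delta_k^3L^4(\tau+\Omega_L(n)),\qquad s=t/\sqrt k,\qquad q(x)=\min_{v\in F'}\|x-v\|_s.$$
The vector $Z=QY/\Lambda$ is admissible, $q(Z)\le\tau$, and $\operatorname{Cov}Z\ge\Lambda^{-4}Q$. Therefore
$$\mathbb Eq(G)=\mathbb Eq(QG)\le\Lambda^2\mathbb Eq(G_Z).$$

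Let $h=L+\lceil8\log_2\Delta_k\rceil$. Take $U$ from Lemma 3 with parameters $(n,h)$, and put $\zeta=\Omega_L(n)+s\sqrt n\,2^{-h/2}$. Apply Lemma 3 to $G_Z$, then Lemma 1 to $P_UZ$, then Lemma 3 to $Z$:
$$\mathbb Eq(G_Z)\le\mathbb Eq(P_UG_Z)+C\zeta\le Ch^4\mathbb Eq(P_UZ)+C\zeta\le Ch^4(\tau+\zeta).$$
The choice of $h$ gives
$$\Lambda^2h^4\le C\Delta_k^3L^4,\qquad \Lambda^2h^42^{-h/2}\sqrt n\le C\Lambda^2\Delta_k^{-2}\sqrt n\le C\sqrt k.$$
Hence $\mathbb Eq(G)\le Ct$.

*Removal of $F'$.* Put $S=B^\circ\cap sB_2$, so that $q$ is the support function of $S\cap F'^\perp$. By a volume bound, $P_{F'}S$ is covered by at most $5^{2k}$ sets $P_{F'}v_i+\frac12P_{F'}S$ with $v_i\in S$. Every $v\in S$ can then be written as
$$v=v_i+\tfrac12v'+v'',\qquad v'\in S,\quad v''\in\tfrac52S\cap F'^\perp.$$
It follows that
$$\|G\|_s\le\max_i\langle v_i,G\rangle+\tfrac12\|G\|_s+\tfrac52q(G).$$
The maximum has expectation at most $Cs\sqrt k$, so $\mathbb E\|G\|_s\le Ct$.

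By Markov's inequality, the Euclidean distance from $G$ to $2CtB$ has median at most $2C\sqrt k$. Its variance is at most $1$. Hence $D(2Ct)\le C_1k$, where we may take $C_1$ to be a power of $2$.

This proves (6) with $\Omega_L(n)$ in place of $\Omega_L(C_1n)$. Finally, replace $L$ by $L+\log_2C_1$ and use $\Omega_{L+\log_2C_1}(n)\le C\Omega_L(C_1n)$. ∎

### E. Selection of the atoms

**Proposition 2:** *There is a universal constant $C_2$ with the following property. Let $1\le K\le n\le K^2$ be integers with $R_K(\tau)\le n$. Then $\omega(7n)\le2\tau$. For a Gaussian dictionary with $M\ge C_2Ke^{n/K}$ atoms, with probability at least $0.9$, some combination of at most $C_2K$ atoms approximates $d$ within $C_2(\tau+\Omega_0(7n))$.*

*Proof:* Put $t_i=2^{(i+1)/4}\tau$ for $i\ge0$. Since $D$ decreases, (2) gives
$$\sum_{i\ge0}(D(t_i)-K)_+\le6n.$$
In particular $D(t_0)\le7n$, which is the first assertion.

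Let $n_i=\max\{D(t_i),n2^{-i/2}\}$, and let $r$ be the first index with $n_r\le2K$. For $i<r$ we have $n_i\le2(D(t_i)-K)_++n2^{-i/2}$. Hence
$$\sum_{i<r}n_i\le16n,\qquad r\le8n/K\le8K.\tag{8}$$

*Initial decomposition.* Put $t=\tau+\Omega_0(7n)$. Lemma 3 with parameters $(7n,0)$, together with $\mathbb E|P_Ud|^2=\dim U$, gives $\mathbb E\|d\|_{t/\sqrt n}\le Ct$. Thus
$$d=y_0+z_0,\qquad\mathbb E\|y_0\|\le Ct,\qquad\mathbb E|z_0|\le C\sqrt n.$$

*Stage $i<r$.* Put $m=\lceil e^{n/K}\rceil\ge3$ and $k_i=\lceil C'Kn_i/n\rceil$, with $C'$ a large constant. Take $k_i$ groups of $m$ atoms not yet examined. Condition on the past, and let $v$ be a unit vector with $z_i=|z_i|v$. In each group select the atom that maximizes $|\langle a,v\rangle|$.

Write the selected atoms as $a^{(l)}=\gamma_lv+g_l$ with $g_l\perp v$. The selection depends only on components along $v$. So the $g_l$ are independent standard Gaussian vectors of $v^\perp$, independent of $\gamma=(\gamma_l)$. We have
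$$z_i-\frac{|z_i|}{|\gamma|^2}\sum_l\gamma_la^{(l)}=\frac{|z_i|}{|\gamma|}\,g,\qquad g=-\sum_l\frac{\gamma_l}{|\gamma|}g_l,$$
and $g$ is again standard Gaussian in $v^\perp$ and independent of $\gamma$.

The maximum of $m\ge3$ independent absolute Gaussian values satisfies $\mathbb E\gamma_l^{-2}\le C/\log m$. By the inequality between harmonic and arithmetic means, for $C'$ large,
$$\mathbb E|\gamma|^{-2}\le k_i^{-2}\sum_l\mathbb E\gamma_l^{-2}\le\frac1{4n_i}.$$

Let $y$ be the Euclidean projection of $g$ onto $t_iB$. The squared distance to $t_iB$ is convex, so Jensen's inequality gives $\mathbb E|g-y|^2\le D(t_i)\le n_i$. Set
$$y_{i+1}=\frac{|z_i|}{|\gamma|}y,\qquad z_{i+1}=\frac{|z_i|}{|\gamma|}(g-y).$$
Then $\mathbb E|z_{i+1}|\le\frac12\mathbb E|z_i|$, and
$$\mathbb E\|y_{i+1}\|\le\frac{t_i\,\mathbb E|z_i|}{2\sqrt{n_i}}\le C2^{-i/2}\tau.$$
By (8), these stages select at most $CK$ atoms and examine at most $CKm$.

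*Last stage.* Put $s=t_r/\sqrt{2K}$ and $S=\{v:|v|=1,\ sv\in B^\circ\}$. If $S$ is non-empty, $D(t_r)\le2K$ implies $\mathbb E\max_S\langle v,G\rangle\le2\sqrt{2K}$.

Let $F$ be the span of $CK$ further atoms. By (F4) and Chebyshev's inequality, $F^\perp$ misses $S$ with probability at least $0.95$. On this event $B^\circ\cap F^\perp\subset sB_2$. By duality, $z_r$ is then within $\|.\|$-distance $s|z_r|$ of $F$.

Since $2K\ge n2^{-r/2}$, we have $s\,\mathbb E|z_r|\le C\tau$. The error bound $\sum_{i\le r}\|y_i\|+s|z_r|$ therefore has expectation at most $Ct$. Markov's inequality completes the proof. ∎

### F. Proof of Theorem 1

(a) Take $L=L_n$ in (6). By the definition of $L_n$,
$$L^4\Omega_L(C_1n)\le\omega(C_1n)\sum_{j\ge2}(j+1)^9j^{-b}.$$
The sum tends to $0$ as $b\to\infty$. Since $\Delta_n\le C$, we can fix a universal $b$ such that, for $k=n$, this term contributes at most $\frac12\omega(C_1n)$ to (6). Hence $\omega(C_1n)\le CL^4\tau$.

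Substitute this back into (6). For $C_0$ large we get $\omega(C_1n)\le\kappa_n\tau$, and $\omega(C_1k)\le\Delta_k^3\kappa_n\tau$ for $K\le k\le n$. By (2),
$$R_{C_1K}(\kappa_n\tau)\le3C_1\sum_{k=K}^{n-1}\log\Delta_k\le Cn.$$

(b) Splitting the sum at $j=L_n$ gives $\Omega_0(7n)\le CL_n^6\omega(7n)$. Apply Proposition 2. ∎

### G. Proof of Theorem 2

(a) For $n\ge N$, the factor $\kappa_n$ equals a universal constant $\kappa\ge64$. Put $\tau=\delta\theta/\kappa^2$ and $n=\lceil N\log(\kappa^2/\delta)\rceil$. Then
$$\mathbb P(d\in\tau B)=(\tau/\theta)^N\ge e^{-n}.$$

Let $\sigma=\log(eM/N)$. If $\sigma$ is below a constant depending on $\delta$, it suffices to use $N$ atoms, which span $\mathbb R^N$ almost surely. Otherwise take $K=\lceil2n/\sigma\rceil\le N$. Since $\sigma\le2\sqrt n$, we have $n\le K^2$. Also
$$C_0^2Ke^{n/K}\le C_0^2Ne^{\sigma/2}\le M.$$
Corollary 1 with $F=\{0\}$ gives the upper bound.

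For the lower bound put $\eta=(1-\delta)/2$. If $\dim F\le K$, then $B\cap(F+\delta B)\subset(2B\cap F)+\delta B$. This set is covered by $(5/\eta)^K$ translates of $(\delta+\eta)B$. By (1),
$$\mathbb P(\operatorname{val}_{\delta\theta}(d)\le K)\le\binom MK(5/\eta)^K(1-\eta)^N.\tag{9}$$
The right side is at most $e^{-c_\delta N}$ when $K\le c_\delta N/\sigma$.

(b) Some translate of $n^{-\alpha}B$ has probability at least $e^{-n}$. The probability of a translate is an even log-concave function of its center, so the centered ball does too. Proposition 1 with $F=\{0\}$ and $k=n$ gives
$$\omega(C_1n)\le CL^4\big(n^{-\alpha}+\Omega_L(C_1n)\big)\qquad(n,L\ge1).$$
The number $\Psi=\sup_nn^\alpha\omega(C_1n)$ is finite, and it satisfies
$$\Psi\le CL^4\Big(1+\Psi\sum_{j\ge L}(j+1)^52^{-j\alpha}\Big).$$
Choosing $L$ large in terms of $\alpha$ gives $\Psi\le C_\alpha$. Thus $\omega(x)\le C_\alpha x^{-\alpha}$ for $x\ge C_1$.

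Now put
$$K'=\lfloor K/(3C_2)\rfloor,\qquad n=K'\min\{K',\lfloor\log(eM/K)\rfloor\}.$$
For $K_0$ large we have $C_1\le K'\le n\le K'^2$ and $C_2K'e^{n/K'}\le M$. The assumption $M\le e^K$ gives $n\ge cK\log(eM/K)$. By (2),
$$R_{K'}(\tau)\le\alpha(C_\alpha/\tau)^{1/\alpha},$$
which is at most $n$ for $\tau=C'_\alpha n^{-\alpha}$. Also $\Omega_0(7n)\le C_\alpha n^{-\alpha}$. Proposition 2 concludes. ∎

*Remark 2:* The order in Theorem 2(b) cannot be improved under its hypothesis. Take $f_d=\|.\|$, $N=\lceil CK\log(eM/K)\rceil$ and $\theta=c_\alpha N^{-\alpha}$. Then $\varepsilon_n\le3\theta e^{-n/N}\le n^{-\alpha}$, and (9) excludes the tolerance $\theta/2$.

## IV. Proofs in the worst case

This section proves Theorem 3. Here $|.|$ is the standard Euclidean norm, and the covariance of the data plays no role.

### A. The upper bound in Theorem 3(a)

By John's theorem we may assume $|x|\le\|x\|\le\sqrt N|x|$. It suffices to reach Euclidean relative error $\eta=\delta/\sqrt N$.

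Fix integers $k<p$ with $k/p>1/(2\beta-1)$. By compactness, there are finitely many orthonormal bases of $\mathbb R^p$ and a number $\sigma>0$ with the following property. Every unit vector can be written in one of these bases as $(u,v)\in\mathbb R^k\times\mathbb R^{p-k}$ with all $|u_i|\ge\sigma$.

For each basis and each $i\le k$, take the atoms $(\mathbf e_i,w)$. Here $\mathbf e_i$ is a coordinate vector and $w$ runs through an $\eta^{i/k}$-net of the ball of radius $\sigma^{-1}\eta^{(i-1)/k}$. This requires $O(\eta^{-(p-k)/k})$ atoms.

Starting from $v_0=v$, choose $w_i$ nearest to $v_{i-1}/u_i$ and put $v_i=v_{i-1}-u_iw_i$. By induction $|v_i|\le\eta^{i/k}$. So $\sum_iu_i(\mathbf e_i,w_i)$ approximates $(u,v)$ within $\eta$.

Use this dictionary on $\lfloor N/p\rfloor$ orthogonal blocks, and add a basis of the remaining coordinates. There are $O(N^{(1+p/k)/2})=o(N^\beta)$ atoms, and each vector uses at most $kN/p+p$ of them. Finally, let $k/p$ approach $1/(2\beta-1)$. ∎

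### B. Counting dictionaries

The atoms may be nearly dependent, so rounding them could change their spans. We use Warren's theorem [21] instead: $S$ real polynomials of degree at most $p$ in $v$ variables have at most $(CpS)^v$ sign patterns. Zero signs are covered by replacing each polynomial with two small shifts of it.

Let $1/N\le r\le1$ and $K\le N$. Fix a maximal $r$-separated subset $\mathcal N$ of $3B_2$. Let $\mathcal N_A$ consist of its points within Euclidean distance $r$ of $\Sigma_K^0$.

**Lemma 4:** *We have $\#\mathcal N_A\le C^N\binom MKr^{-K}$. As $A$ runs over all dictionaries with $M=\lfloor N^\beta\rfloor$ atoms, at most $\exp(N^{O(1)})$ different sets $\mathcal N_A$ occur.*

*Proof:* Consider the points of $\mathcal N$ within $r$ of one $K$-dimensional subspace. Their balls of radius $r/2$ have disjoint interiors and lie in a copy of $4B_2^K\times2rB_2^{N-K}$. Compare volumes, using $B_2^K\times B_2^{N-K}\subset\sqrt2B_2^N$. This gives the first bound.

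Let $\operatorname{Gr}$ denote the Gram determinant. A point $w\in\mathcal N$ lies in $\mathcal N_A$ exactly when some subfamily $A_J$ of at most $K$ atoms satisfies
$$\operatorname{Gr}(A_J)>0,\qquad\operatorname{Gr}(A_J,w)-r^2\operatorname{Gr}(A_J)\le0.$$
These conditions involve at most $2^M(1+(7/r)^N)$ polynomials of degree at most $2N$ in $MN$ variables. Warren's theorem gives the second bound. ∎

### C. The lower bounds

Put $Q=\lceil e^{\log^2N}\rceil$ and $\rho=(\log N)/\sqrt N$. Let $x_1,\dots,x_Q$ be independent and uniform in $B_2$, and define
$$\mathcal B=\operatorname{conv}\{\pm x_1,\dots,\pm x_Q\}+\rho B_2.$$
We use Maurey's sampling argument. Every point of the convex hull is within $p^{-1/2}$ of an average of $p$ of the points $\pm x_j$, because a random average with the right mean has variance at most $1/p$.

*Proof of the lower bound in Theorem 3(a):* Take $\mathcal B$ as the unit ball, and $r=\rho$. Suppose that some dictionary gives $\mathcal B\subset\Sigma_K^\delta$. Then $x_i\in v_i+\delta\mathcal B$ for some $v_i\in\Sigma_K^0$ with $|v_i|\le3$.

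Round $v_i$ to a point $w_i\in\mathcal N_A$, and apply Maurey's argument with $p=\lceil\rho^{-2}\rceil$. This gives
$$\Big|x_i-\delta\sum_jc_{ij}x_j-w_i\Big|\le3\rho,\qquad\sum_j|c_{ij}|\le1.\tag{10}$$
Each row of $(c_{ij})$ belongs to a fixed list of at most $(2Q)^p\le C^N$ rows.

Fix $(c_{ij})$ and $(w_i)$. The map
$$(x_i)_i\longmapsto\Big(\delta\sum_jc_{ij}x_j+w_i\Big)_i$$
is a $\delta$-contraction for the norm $\max_i|x_i|$. So (10) places every $x_i$ within $3\rho/(1-\delta)$ of the corresponding component of its fixed point. That point is deterministic, so this event has probability at most $(3\rho/(1-\delta))^{NQ}$.

By Lemma 4 and a union bound, the probability that any dictionary succeeds is at most
$$\exp(N^{O(1)})\Big[C_\delta^N\binom MK\rho^{N-K}\Big]^Q.\tag{11}$$
Let $K=\lfloor\mu N\rfloor$ with $0<\mu<1/(2\beta-1)$. The logarithm of the bracket is
$$\Big((\beta-1)\mu-\frac{1-\mu}2+o(1)\Big)N\log N,$$
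and the coefficient is negative. Since $Q$ grows faster than any power of $N$, (11) tends to $0$. ∎

*Proof of Theorem 3(b):* Let $r$ be a small universal constant. If every $x_i$ is within Euclidean distance $r$ of $\Sigma_K^0$, then every $x_i$ is within $2r$ of $\mathcal N_A$. By Lemma 4, the probability that this happens for some dictionary is at most
$$\exp(N^{O(1)})\Big[C^N\binom MKr^{N-K}\Big]^Q.$$
For $K=\lfloor N/\log^2N\rfloor$ we have $\binom MKr^{-K}=e^{o(N)}$, so this probability tends to $0$ if $r$ is small enough. Fix a body $\mathcal B$ on which every dictionary has worst-case error at least $r$.

Maurey's argument gives
$$\varepsilon_n(\mathcal B)\le C\min\{1,(\log N)/\sqrt n\}\qquad(n\le N).$$
Covering each ball by smaller balls gives $\varepsilon_n(\mathcal B)\le3\varepsilon_N(\mathcal B)e^{-(n-N)/N}$ for $n>N$. Therefore
$$\sup_nn^\alpha\varepsilon_n(\mathcal B)\le C_\alpha K^{(\alpha-1/2)_+}(\log K)^{2\alpha}.$$
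Dividing $\mathcal B$ by the right side gives the required body. ∎

## V. APA and Nonlinear Approximation

### A. Entropy as a benchmark

Carl [2] bounds entropy numbers in terms of linear widths, and Temlyakov [18] does the same for nonlinear widths. These results limit what a dictionary can achieve. Donoho [4] shows that unconditional bases attain the optimal exponent for orthosymmetric classes in Hilbert space.

Theorem 2(b) is a converse on average for all symmetric convex bodies and all norms, with the full logarithmic gain from redundancy. Theorem 3(b) shows that the corresponding worst-case converse is false. Thus the distinction between APA and Nonlinear Approximation drawn in [14] persists after the dictionary has been optimized.

### B. Earlier average-case results

For the Euclidean ball in the Euclidean norm, the trade-off between sparsity, dictionary size and error is studied by Jeong and Kim [9] and by Mulayoff and Michaeli [16]. Vybíral [20] treats the canonical basis for measures on $\ell_p$ spheres. For Gaussian measures, the links between small balls, entropy and average widths are developed in [3], [12], [13] and [15]. Theorem 1 allows both the body and the norm to be arbitrary, and optimizes over redundant dictionaries.

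### C. Origin of the tools

Lemma 1 follows the comparison method of Eldan and Lehec [5] and of Bizeul and Klartag [1], whose bounds lose a power of $\log N$. Guan's estimates [8], [11] let us exchange this loss for a Euclidean error.

Lemmas 2 and 3 adapt the proof of Pisier's $K$-convexity estimate and the dyadic decompositions of [17]. The last stage of Proposition 2 is the classical low-$M^*$ estimate. Selection by maximal correlation within groups comes from sparse regression codes [19]. The body in Section IV is a random body of Gluskin's type [6], and counting sign patterns to obtain approximation lower bounds goes back to Warren [21].

### D. The sparsest approximation and a feasible substitute

The approximant of Proposition 2 requires no search over supports. It uses convex minimizations involving $\|.\|$ and $|.|$, and inner products with the atoms. Within the factors of Corollary 1, this procedure on a Gaussian dictionary matches the exact sparsest approximation in the best dictionary, for every norm. It gives no guarantee for a dictionary imposed in advance.

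## VI. Conclusion

For data uniform in a symmetric convex body, the covariance is enough to design a dictionary that reaches every power-law entropy bound on average, in any norm, when $K_0\le K\le M\le e^K$. No design of polynomial size can guarantee this for all the data. We do not know whether the factor $\kappa_n^2$ can be removed from Corollary 1 for all pairs of norms.
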